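# A Capacity Threshold for Testing Block-Parallel Missing Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nabi and Bhattacharya (2023) showed that the block-parallel and sequential MNAR models restrict the observed data law. We ask how much of this restriction a test can use when there are $K$ variables with a fixed number $d$ of levels and $K$ grows. Let $\mu_d\in(0,1)$ solve $h(\mu)=\mu\log d$, where $h$ is the binary entropy. Every observed law in which each record has at least $\mu_dK+C\log K$ missing entries lies in the closure of the block-parallel model, so no valid test has power against it at any sample size. With $\mu_dK-C\log K$ missing entries, there are laws at total variation distance $1-o(1)$ from the model. Below the threshold we find the exact exponential rate of the minimax sample size for detecting a fixed total variation distance. With no condition on the missing fraction, it is $(d^2+d)^{K/2}$ up to polynomial factors. Approximate versions of these impossibility results hold when propensity scores are bounded away from zero and one by a sufficiently small constant. For the binary sequential MNAR model, the base of the exponential lies between $1+\sqrt2$ and $\sqrt6$.

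## 1 Introduction

An analysis of data that are missing not at random (MNAR) rests on a model for the missingness mechanism, and it matters whether the data can contradict that model. Some models fit every positive observed law. Examples are the general missing-at-random model (Gill et al., 1997) and the permutation model (Robins, 1997). Saki and Faghihi (2026) showed that, for finite tables, permutation models are the only graphical models of DAG type that have this property and also identify the target law.

Other models can be refuted. Building on Mohan and Pearl (2014), Nabi and Bhattacharya (2023) derived restrictions and goodness-of-fit tests for three classes, including the block-parallel model of Mohan et al. (2013) and a sequential MNAR model. They left open how to use the data more efficiently. A parameter count suggests that there is much to gain: with $K$ binary variables, these two models have $O(K2^K)$ parameters, while the observed table has $3^K$ cells.

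Existing optimality results do not answer this question. Berrett and Samworth (2023) give minimax bounds for testing whether data are missing completely at random (MCAR). Simas et al. (2026) obtain the separation rate $n^{-1/2}$ in total variation for general missing data models under regularity conditions, but they hold the table fixed.

We fix the number of levels $d$, let $K$ grow, and measure violations by total variation on the observed law. Our contributions are as follows.

1. **A sharp threshold.** Once records have a missing fraction above $\mu_d$, the block-parallel model excludes nothing. The transition takes place within $O(\log K)$ missing entries. For four-level variables the threshold is exactly one half.
2. **The cost of testing below the threshold.** We determine the exponential rate of the minimax sample size. For binary variables with no condition on the missing fraction, the sample size is $6^{K/2}$ up to polynomial factors, although $O(K^22^K)$ records suffice to estimate an observed law in the model.
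3. **Bounds for the sequential MNAR model.** We place the base of its exponential rate in an interval of length less than $1/2$, and less than $0.04$ for binary variables.

The common source of these results is that unobserved values can store a description of the missingness pattern. Our threshold construction adapts random binning for memories with defective cells (Kuznetsov and Tsybakov, 1974; Gel'fand and Pinsker, 1980), with observed entries playing the part of the defects. It is related in spirit to Shah and Peters (2020), who hide information in a continuous conditioning variable. Here all variables are discrete.

The sample size lower bounds use Poisson moment matching, as in Wu and Yang (2019). Aliakbarpour et al. (2019) and Canonne et al. (2022) showed that allowing contamination or tolerance in a null hypothesis makes testing harder. We show that these missing data models already contain the required contaminated laws. The upper bounds are a routine consequence of a theorem of Diakonikolas et al. (2018). Proofs are in the appendix.

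## 2 Notation and Preliminaries

Let $X=(X_1,\dots,X_K)$ take values in $\mathbb Z_d^K$, where $d\ge2$. The pattern $R\in\{0,1\}^K$ has $R_k=1$ when $X_k$ is observed. The *record* $X^*=z(X,R)$ equals $X$ with each unobserved entry replaced by "?". Write $J$ for the number of missing entries.

We consider full laws of the forms

$$p(x)\prod_k p(r_k\mid x_{-k})\qquad\text{(block-parallel)},$$

$$p(x)\prod_k p(r_k\mid r_{\prec k},x_{\succ k})\qquad\text{(sequential MNAR)}.$$

The target law $p(x)$ is unrestricted, and the other factors are the *propensity scores*. Let $\mathcal B$ and $\mathcal S$ be the corresponding sets of observed laws.

We allow probabilities equal to zero or one. Thus $\mathcal B$ and $\mathcal S$ are the closures of the sets obtained from strictly positive full laws. Rejection probabilities are continuous in the law, so a test has level $\alpha$ on the positive model exactly when it has level $\alpha$ on the closure. We write $\mathcal B_\delta$ for the submodel of $\mathcal B$ with all propensity scores in $[\delta,1-\delta]$.

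Distances between laws are in total variation, and $\operatorname{dist}(P,\mathcal M)$ is the distance from $P$ to a set $\mathcal M$. Limits are taken as $K\to\infty$. Constants may depend on any fixed parameter, but not on $K$.

With natural logarithms, put

$$h(u)=-u\log u-(1-u)\log(1-u),\qquad H(u)=h(u)+(1-u)\log d .$$

The number $N_j=\binom Kjd^{K-j}$ of records with $j$ missing entries satisfies

$$\frac{e^{KH(j/K)}}{K+1}\le N_j\le e^{KH(j/K)}.\tag{1}$$

The function $H$ is strictly concave, with $H(0)=\log d$ and $H(1)=0$. Its maximum is $\log(d+1)$, attained at $1/(d+1)$. Hence there is a unique $\mu_d\in(0,1)$ with $H(\mu_d)=\log d$, or equivalently

$$h(\mu_d)=\mu_d\log d .$$

Moreover $\mu_d>1/(d+1)$ and $H'(\mu_d)<0$.

## 3 Limits on Testable Implications

We begin with three ternary variables. Suppose that $X=(a,a+s,a+2s)$ for some $a,s\in\mathbb Z_3$, and that $X_k$ is observed exactly when $k\equiv s\pmod 3$. Any two entries determine $s$, so $R_k$ is a function of $X_{-k}$ and the mechanism is block-parallel.

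Each of the nine records with one observed entry arises from exactly one pair $(a,s)$. Choosing the law of $(a,s)$ therefore produces *any* law on these records. The indicators always sum to one, yet the data cannot contradict their independence given $X$.

In general, a record with missing fraction $u$ has $uK\log d$ nats of free storage, and describing its pattern takes about $Kh(u)$ nats. Comparing these two quantities gives the exact threshold.

**Theorem 1.** *Let $C=8/|H'(\mu_d)|$.*

*(a) For all large $K$, every observed law with $J\ge\mu_dK+C\log K$ almost surely belongs to $\mathcal B$. A single missingness mechanism generates all of these laws.*

*(b) There are observed laws $P$ with $J=\lceil\mu_dK-C\log K\rceil$ almost surely and $\operatorname{dist}(P,\mathcal B)\to1$.*

By part (a), a valid level-$\alpha$ test rejects any such law with probability at most $\alpha$, whatever the sample size.

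The threshold is also visible in one explicit MCAR family. Let $Q_u$ be the observed law when the values are independent and uniform, and each is independently missing with probability $u$. Let $P_u$ be $Q_u$ conditioned on $J$ being even.

**Theorem 2.** *If $0<u<\mu_d$, then $\operatorname{dist}(P_u,\mathcal B)\to1/2$. If $\mu_d<u<1$, then $\operatorname{dist}(P_u,\mathcal B)\le e^{-cK}$ for some $c>0$ and all large $K$.*

The mechanism in Theorem 1(a) is deterministic, but an approximate version survives a fixed positivity bound. Let $T_\delta$ act independently on the entries of a record. It erases an observed entry with probability $\delta$, and replaces a missing entry by a uniform value with probability $\delta$.

**Theorem 3.** *Fix $\mu\in(\mu_d,1)$, and fix $\delta\in(0,1/2)$ with $h(\mu)<(1-\delta)\mu\log d$. There is $c>0$ such that, for all large $K$ and every observed law $P$ with $J\ge\mu K$ almost surely,*

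$$\operatorname{dist}(T_\delta P,\mathcal B_\delta)\le e^{-cK}.$$

*Hence a level-$\alpha$ test of $\mathcal B_\delta$ based on $n$ records has power at most $\alpha+ne^{-cK}$ against $T_\delta P$.*

**Remark 1.** The loss of power does not require exponentially large propensity tables. Fix $u>\mu_d$, split the variables into groups of sizes between $C'\log K$ and $3C'\log K$, and use the mechanism of Theorem 1(a) within each group. Each indicator now has $O(\log K)$ parents. This mechanism generates every law under which each group meets the condition of Theorem 1(a).

Now take any observed law whose indicators are independent with missing probability $u$. The observed values may depend on the pattern in any way. For large $C'$, Hoeffding's inequality shows that all groups meet the condition with probability $1-o(1)$. The law is therefore within $o(1)$ of this sparse model.

## 4 Sample Sizes for Goodness-of-Fit Tests

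Fix $\varepsilon\in(0,1)$ and $\mu\in[0,1)$. For a null model $\mathcal M$, the alternatives are the observed laws $P$ with

$$\operatorname{dist}(P,\mathcal M)\ge\varepsilon\qquad\text{and}\qquad P(J\ge\mu K)\ge1-\varepsilon/2.\tag{2}$$

When $\mu=0$, the second condition is vacuous. Let $n^*(\mathcal M,\mu)$ be the least number of independent records for which some test rejects with probability at most $1/3$ throughout $\mathcal M$, and with probability at least $2/3$ under every alternative.

### 4.1 Block-parallel MNAR models

Suppose that $\mu>\mu_d$ and $K$ is large. If $P$ meets the second condition in (2), then its conditional law given $J\ge\mu K$ is within $\varepsilon/2$ of $P$ and lies in $\mathcal B$ by Theorem 1(a). So there are no alternatives. The next theorem covers the range below the threshold.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and $0\le\mu<\mu_d$. Put $\bar\mu=\max\{\mu,1/(d+1)\}$ and*

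$$E(\mu)=\tfrac12\{H(\bar\mu)+\log d\}.$$

*(a) We have $n^*(\mathcal B,\mu)=\exp\{KE(\mu)+o(K)\}$.*

*(b) For some constant $C_1$ and all large $K$,*

$$K^{-C_1}(d^2+d)^{K/2}\le n^*(\mathcal B,0)\le C_1K\,(d^2+d)^{K/2}.$$

*(c) For each $\eta>0$ there is $\delta>0$ with the following property. For large $K$, detecting the same alternatives takes at least $\exp\{K(E(\mu)-\eta)\}$ records, even if the test need only be valid on $\mathcal B_\delta$.*

By (1), the sample size is, up to a factor $e^{o(K)}$, the geometric mean of $d^K$ and the number of records with $J\ge\mu K$. As $\mu$ increases to $\mu_d$, these two numbers approach the same exponential rate. Testing then costs about as much as learning the whole table, and past $\mu_d$ nothing is left to detect.

**Remark 2.** Two related tasks are exponentially cheaper than part (b). Estimating a law in $\mathcal B$ to fixed accuracy takes $O(K^2d^K)$ records, by minimum distance estimation (Yatracos, 1985) over the net of Lemma 1 below. Testing one fully specified law takes $O((d+1)^{K/2})$ records. So a goodness-of-fit test cannot be had for the combined cost of fitting the model and testing a known law.

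**Remark 3.** The pairwise odds-ratio procedure of Nabi and Bhattacharya (2023, Appendix C.4) reads only records with $J\le2$. Take $P$ from Theorem 1(b) and $t\in(0,1)$. For large $K$, the strictly positive law $(1-t)P+tQ_{1/2}$ is proportional to $Q_{1/2}$ on those records. It therefore satisfies all of the procedure's estimating equations with odds ratio one. Its distance from $\mathcal B$ is nevertheless at least $1-t-o(1)$. The upper bounds in Theorem 4 use a different test.

### 4.2 Sequential MNAR models

The same construction applies to $\mathcal S$. Here an indicator can read only later values, which reduces the number of records that we can store.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. For some constant $C_1$ and all large $K$,*

$$\max\{d,\,1+\sqrt d\,\}^{K-o(K)}\le n^*(\mathcal S,0)\le C_1K\,(d^2+d)^{K/2}.$$

These bounds do not match, and we do not determine the exact rate for $\mathcal S$. The lower bound applies to every test, including any semiparametric refinement of a weighted likelihood-ratio test.

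## 5 Numerical Values

The table evaluates the constants in Theorems 1, 4 and 5. A base $b$ means a sample size of $b^{K+o(K)}$ at $\mu=0$.

| Levels $d$ | Threshold $\mu_d$ | Block-parallel base | Sequential MNAR base |
|---|---|---|---|
| 2 | 0.773 | 2.449 | 2.414 to 2.449 |
| 3 | 0.609 | 3.464 | 3 to 3.464 |
| 4 | 0.500 | 4.472 | 4 to 4.472 |
| 5 | 0.423 | 5.477 | 5 to 5.477 |
| 10 | 0.239 | 10.488 | 10 to 10.488 |

## 6 Conclusions

The block-parallel model has exponentially fewer parameters than the observed table. Even so, its closure contains every law on records whose missing entries have enough capacity to store their pattern. Below that threshold, Theorem 4 gives the exact exponential limit on how efficiently any test can use the data.

Our results are asymptotic in $K$ and concern unrestricted target laws, so parametric assumptions may permit much cheaper tests. The test behind our upper bounds is not computationally efficient. The exact rates for the sequential MNAR and sequential MAR models remain open.

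---

# Appendix

Appendix A proves four lemmas. They give a net for the models, laws far from the models, two mixtures that are hard to distinguish, and a representation of one of these mixtures inside the models. Appendix B proves the theorems. "With high probability" means with probability $1-o(1)$.

## A Preliminaries

### A.1 A finite net

**Lemma 1.** *Let $\tau=(2d+2)^{-K}$. Each of $\mathcal B$ and $\mathcal S$ contains a $\tau$-net whose size has logarithm $O(K^2d^K)$.*

*Proof.* There are $d^K$ target probabilities. In either model each indicator has at most $d^{K-1}$ parent configurations, since $2^{k-1}d^{K-k}\le d^{K-1}$.

Let $G=\lceil(d^K+K)/\tau\rceil$. Round all parameters down to multiples of $1/G$, and add the leftover target mass to one cell. The target law moves by at most $d^K/G$. Coupling the indicators in order adds at most $K/G$. There are at most $(G+1)^{d^K+Kd^{K-1}}$ rounded laws, and $\log G=O(K)$. ∎

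### A.2 Laws far from the models

The remaining lemmas use the following data.

- A probability $\nu$ on $\Omega=\mathbb Z_d^L\times\{0,1\}^L$, where $L\le K$, and a set $\Omega_0\subseteq\Omega$ with $\nu(\Omega_0)\to1$.
- An observed law $P_\omega$ on $K$ variables for each $\omega\in\Omega$.
- A set of records $B_\omega$ for each $\omega\in\Omega_0$, with $\min_{\omega\in\Omega_0}P_\omega(B_\omega)\to1$.
- A number $\beta$ such that

$$\nu\{\omega\in\Omega_0:z\in B_\omega\}\le\beta\ \text{ for every record }z,\qquad M:=\frac1{K^2\beta}\ge K^4d^K.\tag{3}$$

For large $K$ each $B_\omega$ is nonempty, so $M\nu(\omega)\le K^{-2}$ on $\Omega_0$.

**Lemma 2.** *Let $A$ contain each $\omega\in\Omega_0$ independently with probability $(1+o(1))M\nu(\omega)$, uniformly in $\omega$. With high probability, $|A|=(1+o(1))M$ and the law $P_A=|A|^{-1}\sum_{\omega\in A}P_\omega$ has distance $1-o(1)$ from $\mathcal B\cup\mathcal S$.*

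*Proof.* The claim on $|A|$ follows from Chebyshev's inequality.

Fix $Q$ in one of the nets of Lemma 1. By (3), $\sum_{\omega\in\Omega_0}\nu(\omega)Q(B_\omega)\le\beta$. Call $\omega$ *bad* if $Q(B_\omega)>K\beta$. The bad elements have $\nu$-mass at most $1/K$, so $A$ contains at most $2M/K$ of them in expectation. By Chernoff's bound, it contains more than $12M/K$ with probability at most $2^{-12M/K}$.

Since $M/K\ge K^3d^K$, a union bound shows that, with high probability, this happens for no $Q$ in either net. Let $B$ be the union of $B_\omega$ over the elements of $A$ that are not bad. Then $Q(B)\le2MK\beta=2/K$, whereas $P_A(B)=1-o(1)$ uniformly in $Q$. Passing from the nets to the models costs at most $\tau$. ∎

### A.3 Two indistinguishable mixtures

Let $1\le S\le d^K$, and put

$$n=K^{-2}\sqrt{SM/5}.\tag{4}$$

**Lemma 3.** *There are random nonnegative weight vectors $\lambda^o,\lambda^a$ on $\Omega$ such that the corresponding normalized mixtures $P^o,P^a$ of the laws $P_\omega$ have these properties.*

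*(i) We have $\lambda^o_\omega\ge n\nu(\omega)$ for all $\omega$. Call $\omega$ a spike if the inequality is strict. Spikes occur only in $\Omega_0$, independently, with probabilities at most $S\nu(\omega)$.*

*(ii) With high probability, $P^a$ is within $o(1)$ of $P_A$, where $A$ is as in Lemma 2.*

*(iii) After averaging over the weights, samples of $\lfloor n/2\rfloor$ records from $P^o$ and from $P^a$ have laws at distance $o(1)$.*

*Proof.* Outside $\Omega_0$, set both weights equal to $n\nu(\omega)$. For $\omega\in\Omega_0$, put

$$a=n\nu(\omega),\qquad b=n/M,\qquad t_i=i^2/K^2\quad(1\le i\le K).$$

By (3) and (4), $a\le b/K^2$ and $b\le K^{-4}$.

Let $w_0,w_b,w_1,\dots,w_K$ be the Lagrange interpolation weights at the point $a$ for the nodes $0,b,t_1,\dots,t_K$. Every polynomial $g$ of degree at most $K+1$ then satisfies

$$g(a)=w_0g(0)+w_bg(b)+\sum_{i=1}^Kw_ig(t_i).\tag{5}$$

The first two weights are

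$$w_0=\Big(1-\frac ab\Big)\prod_i\Big(1-\frac a{t_i}\Big)>0,\qquad w_b=\frac ab\prod_i\frac{t_i-a}{t_i-b}=(1+O(K^{-2}))M\nu(\omega).$$

For the others, use the identity

$$\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2 .$$

It gives

$$|w_i|=\frac{a(b-a)}{t_i(t_i-b)}\prod_{l\ne i}\frac{t_l-a}{|t_l-t_i|}\le\frac{4ab}{t_i^2}.$$

Summing over $1\le i\le K$, we obtain

$$\sum_i|w_i|\le5abK^4=S\nu(\omega)\le K^{-6},\qquad\sum_i|w_i|t_i\le7a/K^2.\tag{6}$$

Write $[t]$ for a point mass at $t$, and $w_i^\pm$ for the positive and negative parts of $w_i$. Put $\sigma=\sum_iw_i^-$. Independently over $\omega$, draw

$$\lambda^o_\omega\sim\frac{[a]+\sum_iw_i^-[t_i]}{1+\sigma},\qquad\lambda^a_\omega\sim\frac{w_0[0]+w_b[b]+\sum_iw_i^+[t_i]}{1+\sigma}.$$

By (5), these are probability laws on $[0,1]$ with equal moments up to order $K+1$. Property (i) follows from (6).

By (6), the common mean is $(1+o(1))a$, uniformly in $\omega$. Each variance is at most the mean. Since $n\to\infty$, both total weights are $(1+o(1))n$ with high probability. The set $A=\{\omega\in\Omega_0:\lambda^a_\omega=b\}$ is distributed as in Lemma 2. With high probability it carries weight $b|A|=(1+o(1))n$. This proves (ii).

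For (iii), draw an independent $\operatorname{Poisson}(\lambda_\omega)$ count for each $\omega$. The probability of a count equal to $k$ is

$$\sum_{l\ge0}\frac{(-1)^l\,\mathbb E\lambda_\omega^{k+l}}{k!\,l!}.$$

The two sets of moments agree up to order $K+1$, and differ by at most one at higher orders. The laws of the two count vectors are therefore at distance at most

$$(2d)^K\sum_{m\ge K+2}\frac{2^m}{m!}=o(1).$$

List the counted elements in random order, and draw an independent record from $P_\omega$ for each listed $\omega$. Given the weights and the total count, these records are independent draws from the normalized mixture. The total count exceeds $n/2$ with high probability under both priors. Keeping the first $\lfloor n/2\rfloor$ records proves (iii). ∎

### A.4 Storing the spikes in the model

Now let $\nu$ make all coordinates independent, with $x$ uniform and $\nu(r_k=0)=u_k$. For each $k\le L$ with $u_k>0$, define the *key* of $\omega=(x,r)$ at $k$. It is $x_{-k}$ for the model $\mathcal B$, and $(r_{\prec k},x_{\succ k})$ for the model $\mathcal S$.

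Two distinct elements *conflict* if they have the same key at some such $k$. Let $\kappa$ be an upper bound on the $\nu$-mass of the elements of $\Omega_0$ having any given key at any given $k$.

**Lemma 4.** *Suppose that the positive integer $\chi$ satisfies*

$$(2d)^K\,(KS\kappa)^\chi/\chi!\to0.\tag{7}$$

*With high probability, the spikes can be given colours in $\{1,\dots,\chi\}$ so that conflicting spikes have different colours. Suppose also that $d^{K-L}>\chi$, and that $P_{(x,r)}$ is the point mass at $z(x,r)$ followed by $K-L$ missing entries. Then $P^o$ belongs to the model whenever such a colouring exists.*

*Proof.* The number of spikes conflicting with a fixed $\omega$ is a sum of independent indicators with mean at most $KS\kappa$. It is at least $\chi$ with probability at most $(KS\kappa)^\chi/\chi!$. By (7), with high probability every $\omega$ conflicts with fewer than $\chi$ spikes. Greedy colouring then succeeds.

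Let $\Lambda=\sum_\omega\lambda^o_\omega$. Generate a colour $\Gamma$ and the first $L$ values as follows.

- With probability $n/\Lambda$, set $\Gamma=0$ and draw the values uniformly.
- For each spike $\omega=(x,r)$, with probability $(\lambda^o_\omega-n\nu(\omega))/\Lambda$, use the values $x$ and the colour of $\omega$.

Encode $\Gamma$ in $X_{L+1},\dots,X_K$, and make these variables always missing. Generate the indicators with $k\le L$ by these rules.

- If $u_k=0$, set $R_k=1$. Every spike has $r_k=1$ at such a coordinate, because spikes have positive $\nu$-mass.
- If $u_k>0$ and $\Gamma=0$, set $R_k=0$ independently with probability $u_k$.
- If $u_k>0$ and $\Gamma\ge1$, at most one spike of colour $\Gamma$ has the current key at $k$. Copy its $r_k$, or set $R_k=0$ if there is no such spike.

Each propensity score depends only on the key and on $X_{L+1},\dots,X_K$. These are permitted parents in the relevant model. Given $\Gamma=0$, the first $L$ values and indicators have law $\nu$. If the spike $\omega$ was selected, induction on $k$ shows that they equal $\omega$. Their overall law is thus $\lambda^o/\Lambda$, and the observed law is $P^o$. ∎

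## B Proofs

### Theorem 1

**(a)** Let $V=\{x\in\mathbb Z_d^K:\sum_kx_k=0\}$. For each $x\in V$, independently draw a pattern $f(x)$. First choose its number of zeros uniformly from $\{0,\dots,K\}$, and then choose their positions uniformly. For a record $z$, define

$$V_z=\{x\in V:z(x,f(x))=z\}.$$

If $z$ has $j\ge1$ missing entries, then $d^{j-1}$ elements of $V$ agree with its observed entries. So $|V_z|$ is binomial with mean

$$\frac{d^{j-1}}{(K+1)\binom Kj}=\frac{d^K}{d(K+1)N_j}.$$

For $j\ge\mu_dK+C\log K$, concavity of $H$ and (1) give $N_j\le K^{-8}d^K$. The probability that $V_z$ is empty for some such record is therefore at most

$$(d+1)^K\exp\Big\{-\frac{K^8}{d(K+1)}\Big\}=o(1).$$

Fix an $f$ for which none of these sets is empty.

Each $x_{-k}$ has a unique completion $\tilde x\in V$. Setting $R_k=f(\tilde x)_k$ defines a block-parallel mechanism under which $R=f(X)$ whenever $X\in V$. Given a law $P$ as in the statement, draw $z\sim P$ and then draw $X$ uniformly from $V_z$. Use the resulting marginal law of $X$ as the target law. The record produced is $z$, so $P\in\mathcal B$.

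**(b)** Let $j=\lceil\mu_dK-C\log K\rceil$. By (1) and a Taylor expansion of $H$ at $\mu_d$,

$$N_j\ge \frac{d^KK^{8-o(1)}}{K+1}\ge K^6d^K$$

for large $K$. Take $L=K$. Let $\Omega_0$ consist of the pairs $(x,r)$ in which $r$ has $j$ zeros, and let $\nu$ be uniform on $\Omega_0$. Let $P_\omega$ be the point mass at $z(x,r)$, with $B_\omega=\{z(x,r)\}$. Then (3) holds with $\beta=1/N_j$, and Lemma 2 gives the required law. ∎

### Theorem 2

We have $Q_u(J\text{ even})\to1/2$. Hence $P_u\le3Q_u$ for large $K$, and the distance from $P_u$ to $Q_u\in\mathcal B$ tends to $1/2$.

If $u>\mu_d$, Hoeffding's inequality shows that $P_u(J<\mu_dK+C\log K)$ is exponentially small. Condition on the complementary event and apply Theorem 1(a).

Now let $u<\mu_d$, and fix any block-parallel full law, with observed law $Q$. Given $X=x$, the indicators are independent. Let $r^\circ(x)$ list their most likely values, and put $e_k=\Pr(R_k\ne r_k^\circ(x)\mid X=x)\le1/2$. Write $\gamma=\prod_k(1-2e_k)\ge0$.

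Given $X=x$, the pattern differs from $r^\circ(x)$ in an odd number of places with probability $(1-\gamma)/2$. It equals $r^\circ(x)$ with probability $\prod_k(1-e_k)\ge\gamma$. Define

$$Z_0=\{z(x,r^\circ(x)):x\in\mathbb Z_d^K\},\qquad B=Z_0\cup\{J\text{ odd}\}.$$

If $r^\circ(x)$ has an odd number of zeros, the conditional probability of $B$ is at least $(1+\gamma)/2$. Otherwise it is at least $(1-\gamma)/2+\gamma$. Thus $Q(B)\ge1/2$.

All but $o(1)$ of the mass of $Q_u$ lies on records of probability at most $e^{-KH(u)+o(K)}$. Since $|Z_0|\le d^K$ and $H(u)>\log d$, we obtain $P_u(B)\le3Q_u(Z_0)=o(1)$, uniformly in $Q$. ∎

### Theorem 3

Choose $\delta'\in(\delta,1)$ such that $\gamma:=(1-\delta')\mu\log d-h(\mu)>0$. The function $u\mapsto(1-\delta')u\log d-h(u)$ is convex and vanishes at zero. It is therefore at least $\gamma$ on $[\mu,1]$.

Draw $f$ as in the proof of Theorem 1(a). Consider a record $z$ with $j\ge\mu K$ missing entries, a set $U$ of at most $\delta'j$ of its missing coordinates, and a vector $y\in\mathbb Z_d^U$. The number of $x\in V_z$ with $x_U=y$ is binomial with mean

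$$\frac{d^{j-1-|U|}}{(K+1)\binom Kj}\ge\frac{e^{\gamma K}}{d(K+1)}.$$

There are at most $(2d+1)^K$ triples $(z,U,y)$. By Chernoff's bound and a union bound, we can fix $f$ so that every count has relative error at most $e^{-\gamma K/3}$. If $X$ is uniform on $V_z$, then $X_U$ is within $O(e^{-\gamma K/3})$ of uniform for every such $U$.

Use the target law and mechanism from Theorem 1(a), and flip each indicator independently with probability $\delta$. The resulting observed law lies in $\mathcal B_\delta$.

Given the initially drawn record $z$, each of its observed entries is erased with probability $\delta$. Its missing entries are revealed on a random set $U$ independent of $X$, and

$$\Pr(|U|>\delta'j)\le e^{-2(\delta'-\delta)^2\mu K}.$$

Outside this event, the revealed values are within $O(e^{-\gamma K/3})$ of uniform. The conditional law of the new record is thus exponentially close to the law of $T_\delta$ applied to $z$, uniformly in $z$. Averaging over $z\sim P$ proves the distance bound. The power bound follows because the distance between $n$-fold products is at most $n$ times the distance between their factors. ∎

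### Upper bounds in Theorems 4 and 5

We use the following result of Diakonikolas et al. (2018). For a specified law $Q$ on $N$ points, one can test $P=Q$ against $\operatorname{dist}(P,Q)\ge\varepsilon$, with both error probabilities at most $\rho$, using

$$O\Big(\varepsilon^{-2}\big\{\sqrt{N\log(1/\rho)}+\log(1/\rho)\big\}\Big)$$

independent observations.

Merge all records with $J<\mu K$ into one cell. By (1), the number of remaining cells is $N=e^{KH(\bar\mu)+o(K)}$. When $\mu=0$, it is exactly $(d+1)^K$. If $P$ satisfies (2) and $Q$ is in the null model, their distance after merging is at least

$$\sum_{z:J(z)\ge\mu K}(P(z)-Q(z))_+\ \ge\ \varepsilon-P(J<\mu K)\ \ge\ \varepsilon/2.$$

Let $\mathcal N$ be the net of Lemma 1. On one common sample, run the cited test for every $Q\in\mathcal N$, with separation $\varepsilon/2$ and $\rho=1/(10|\mathcal N|)$. Reject the model when every one of these tests rejects. Since $H(\bar\mu)>\log d$, the required sample size is

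$$n_1=O\big(K\sqrt{Nd^K}+K^2d^K\big)=O\big(K\sqrt{Nd^K}\big).$$

Under an alternative, a union bound shows that the power is at least $9/10$. Under a null law, some member of $\mathcal N$ is within $\tau$ of the truth. The test for that member rejects with probability at most $\rho+n_1\tau\le1/10+o(1)$. This proves all of the upper bounds. ∎

### Lower bounds in Theorem 4(a,b) and Theorem 5

Take $L=K-\lceil\log_d(K+1)\rceil$, $\chi=K$ and $S=1/(K\kappa)$, so that (7) holds. Let $P_\omega$ be the point masses in Lemma 4, and let $B_\omega$ be their supports.

Suppose that (3) holds, that $1\le S\le d^K$, and that $J\ge\mu K$ on each $B_\omega$ with $\omega\in\Omega_0$. By Lemma 4, $P^o$ is in the null model with high probability. By Lemmas 2 and 3(ii), $P^a$ satisfies (2) with high probability. A test with both errors at most $1/3$ would therefore separate the two priors by $1/3-o(1)$. Lemma 3(iii) rules this out with $\lfloor n/2\rfloor$ or fewer records. For large $K$ we conclude that

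$$n^*\ge\frac n2=\frac{1}{2\sqrt5\,K^{7/2}\sqrt{\kappa\beta}}.\tag{8}$$

It remains to choose $\nu$ and $\Omega_0$. When all $u_k$ equal a fixed $u\in(0,1)$, call $(x,r)$ *typical* if, for every $k\le L$, the number of zeros among $r_1,\dots,r_k$ is within $K^{2/3}$ of $uk$. Hoeffding's inequality shows that the typical set has mass $1-o(1)$. A prefix of length $k$ of a typical pattern has probability at most $e^{-kh(u)+O(K^{2/3})}$. So if $\Omega_0$ is the typical set, we may take

$$\beta=e^{-KH(u)+o(K)}.\tag{9}$$

Condition (3) then holds whenever $u<\mu_d$.

**Theorem 4(a).** Fix $u\in(\bar\mu,\mu_d)$ and use the typical set, with $\kappa=d^{-(L-1)}$. The corresponding records have $J\ge uK-K^{2/3}\ge\mu K$. By (8) and (9),

$$\liminf_{K\to\infty}K^{-1}\log n^*(\mathcal B,\mu)\ge\tfrac12\{H(u)+\log d\}.$$

Let $u$ decrease to $\bar\mu$.

**Theorem 4(b).** Take $u_k=1/(d+1)$ for all $k$, and $\Omega_0=\Omega$. The record on the first $L$ coordinates is then uniform. So we may take $\beta=(d+1)^{-L}$ and $\kappa=d^{-(L-1)}$. Since $K-L=O(\log K)$, condition (3) holds and (8) gives the claim.

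**Theorem 5 with $d=2$.** Take $u=1/(1+\sqrt2)$ and use the typical set. Here $u<\mu_2$, because $H(u)>\log2$. Since $h(u)\le\log2$, each key $(r_{\prec k},x_{\succ k})$ of a typical element has mass at most

$$e^{-(k-1)h(u)+O(K^{2/3})}\,2^{-(L-k)}\le e^{-Kh(u)+o(K)}=:\kappa .$$

The exponential rate in (8) is

$$\tfrac12\{H(u)+h(u)\}=h(u)+(1-u)\log\sqrt2=\log(1+\sqrt2).$$

**Theorem 5 with $d\ge3$.** In this case $d>1+\sqrt d$. Put $m=\lceil\sqrt K\rceil$. Take $u_k=1/(d+1)$ for $k\le m$ and $u_k=0$ for $k>m$, and let $\Omega_0$ be the support of $\nu$. We may take

$$\beta=(d+1)^{-m}d^{-(L-m)},\qquad\kappa=d^{-(L-m)}.$$

Condition (3) holds because $(1+1/d)^m$ grows faster than every power of $K$. Now (8) gives $n^*\ge d^{K-o(K)}$.

In each of the four cases, $1\le S\le d^K$ for large $K$, as required. ∎

### Theorem 4(c)

Under a positivity bound, the variables that store the colour are sometimes observed. We therefore store the colour in sums over long blocks.

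Fix $u\in(\bar\mu,\mu_d)$ and small constants $\theta,\delta>0$ with $2\delta<\min\{u-\mu,1/2\}$. Set

$$L=\lfloor(1-\theta)K\rfloor,\qquad\kappa=d^{-(L-1)},\qquad S=\frac{e^{-\theta K}}{K\kappa},\qquad\chi=\Big\lceil\frac{2\log(2d)}{\theta}\Big\rceil .$$

Then (7) holds, and $\chi$ does not depend on $K$. Take all $u_k=u$, and let $\Omega_0$ be the typical set.

*The alternatives.* Define $P_{(x,r)}$ as follows. Extend $x$ to length $K$ with independent uniform values, extend $r$ with zeros, and flip every indicator independently with probability $\delta$.

Let $B_{(x,r)}$ consist of the records whose pattern is within Hamming distance $2\delta K$ of the extended $r$, and whose observed entries among the first $L$ agree with $x$. Then $P_\omega(B_\omega)\to1$ uniformly. For typical $\omega$ and large $K$, every record in $B_\omega$ has

$$J\ge uK-K^{2/3}-2\delta K\ge\mu K.$$

A fixed record is compatible with at most $e^{Kh(2\delta)}$ patterns $r$. If one of these is typical, the record specifies at least $(1-u)L-K^{2/3}-2\delta K$ coordinates of $x$. So we may take

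$$\beta=\exp\big\{-LH(u)+K[h(2\delta)+2\delta\log d]+o(K)\big\}.$$

For sufficiently small $\theta$ and $\delta$, condition (3) holds and $1\le S\le d^K$. Lemmas 2 and 3 apply, and $P^a$ satisfies (2) for $\mathcal B$ with high probability.

*The null laws.* Colour the spikes by the first part of Lemma 4. Use the full law from the proof of that lemma, with two changes.

First, split the last $K-L$ coordinates into $\chi$ blocks, each of length at least $\theta K/(2\chi)$. Given $\Gamma$, draw these values uniformly, subject to block $i$ having sum $\mathbf 1\{\Gamma=i\}$ in $\mathbb Z_d$. The values still determine $\Gamma$.

Second, flip every indicator independently with probability $\delta$. The resulting observed law $\widetilde P^o$ lies in $\mathcal B_\delta$.

Unless some block is observed in full, the observed values in the blocks are independent and uniform, and are independent of the first $L$ entries of the record. Hence

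$$\operatorname{dist}(\widetilde P^o,P^o)\le\chi\,\delta^{\theta K/(2\chi)}.$$

We have $n\le(2d)^K$ for large $K$. For fixed $\theta$, the right side is therefore $o(1/n)$ once $\delta$ is small enough. So Lemma 3(iii) remains true with $\widetilde P^o$ in place of $P^o$. Any test that is valid on $\mathcal B_\delta$ and detects the alternatives thus needs at least $n/2$ records.

Finally, (4) gives

$$\frac{\log n}{K}\longrightarrow\frac12\Big\{(1-\theta)\big(H(u)+\log d\big)-\theta-h(2\delta)-2\delta\log d\Big\}.$$

Choose $u$ close to $\bar\mu$, then $\theta$ small, and then $\delta$ small. The limit then exceeds $E(\mu)-\eta$. ∎
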